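\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ind}[1]{\mathbf 1[#1]}

\title{Network Flow Algorithms for Nested Structured Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparsity-inducing norms generated by formulas made of sums and
nondecreasing concave functions, with any overlap between groups and any number
of layers. Sums of $\ell_\infty$-norms over overlapping groups are the simplest
example. For them, Mairal, Jenatton, Obozinski and Bach computed the proximal
operator and the dual norm in polynomial time by network flows. We extend their
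theorem to the whole class. For integer data, both quantities are computed
exactly by polylogarithmically many maximum flows, in expected time
$m\log^{O(1)}(mU)$, where $m$ is the total size of the groups and $U$ bounds the
magnitude of the data. Real-valued formulas are handled to high accuracy, although
an exact flow network for them may need exponentially many arcs. The main tool is
a graph of nearly linear size that approximates the residual of a formula with a
distortion that does not compound across layers.
\end{abstract}

\section{Introduction}
A structured sparsity-inducing norm assigns a price to each possible support of a
vector. For the norm
\begin{equation}\label{eq:linf}
  \Omega(w)=\sum_{g\in\mathcal G}\eta_g\|w_g\|_\infty ,
\end{equation}
the price is the total weight of the groups that the support meets. Mairal et
al.~\cite{mairal} showed that the proximal problem of~\eqref{eq:linf} is dual to a
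quadratic min-cost flow problem. They solved it exactly by divide and conquer, at a
worst-case cost of linearly many maximum flows, and treated the dual norm similarly.

The complexity of this case is now well understood. Parametric flow solves it in
the time of one push-relabel computation~\cite{ggt}. For integer data, bisection
reduces it to logarithmically many calls to any max-flow
algorithm~\cite{hochbaum,tarjan,chambolle}. Maximum flow, in turn, takes almost
linear time~\cite{chen,brand}, and nearly linear expected time by a recent preprint
of Wice~\cite{wice}.

Richer prices are less well understood. Every nondecreasing submodular price that
is positive on singletons defines a norm~\cite{bach}. A natural family is obtained
by applying diminishing costs at several levels: to variables within groups, to
groups within larger groups, and so on. These are the tree-shaped \emph{deep
submodular functions}~\cite{dolhansky,bilmes}. With one nonlinear layer, they have
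exact graph representations~\cite{kohli,stobbe}. With several layers and overlapping
groups, we know of no earlier polynomial-time method other than general-purpose
submodular minimization.

Our contributions are as follows.
\begin{itemize}
\item We prove that the residual of any such formula is approximated, within a
logarithmic factor, by the cuts of a graph of nearly linear size.
\item We deduce an exact algorithm for the proximal operator that runs in nearly
linear time, for any overlap and any number of layers.
\item We obtain the same bound for the dual norm, and hence for duality gaps.
\item We give two limits. One exact network may need exponentially many arcs, and
if subformulas can be shared, the proximal problem is as hard as counting triangles.
\end{itemize}

\section{Nested Structured Sparse Models}
We write $[a;b]$ for the integers from $a$ to $b$, and $u(S)=\sum_{j\in S}u_j$.
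A \emph{concave formula} is a rooted tree. Each leaf $v$ carries an index
$j(v)\in[1;p]$. Every index occurs, possibly many times. Each internal node $g$,
called a \emph{gate}, carries a nondecreasing concave function
$\phi_g:\mathbb N\to\mathbb N$ with $\phi_g(0)=0$. The root $r$ is a gate. We denote
by $L$ the set of leaves, by $L_v$ the leaves of the subtree of $v$, and by $\ch(v)$
and $\pa(v)$ the children and the parent of $v$. For $A\subseteq L$, define
\[
 F_v(A)=\ind{v\in A}\ \text{ for a leaf},\qquad
 G_g(A)=\sum_{h\in\ch(g)}F_h(A),\quad F_g(A)=\phi_g(G_g(A))\ \text{ for a gate}.
\]
For $S\subseteq[1;p]$, let $L(S)$ be the set of leaves with index in $S$, and put
\begin{equation}\label{eq:omega}
 F(S)=F_r(L(S)),\qquad
 \Omega(w)=\int_0^\infty F(\{j:|w_j|>\alpha\})\,d\alpha .
\end{equation}
Sums and nondecreasing concave maps preserve the class of nondecreasing submodular
functions~\cite{bilmes}, so $F$ and all the $F_v$ belong to it. Thus $\Omega$ is
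convex, and it is a norm when $F(\{j\})>0$ for all $j$~\cite{bach}. Weights,
including the regularization parameter, are linear gates.

We recover~\eqref{eq:linf} with an identity gate at the root and one gate
$\eta_g\min(x,1)$ per group. A general gate on a group gives a sorted
$\ell_1$-norm~\cite{slope}. A general gate at the root, above gates $\min(x,1)$,
gives a sorted $\ell_1$-norm of the overlapping group norms $\|w_g\|_\infty$.
Further layers give the nested norms that are our main subject.

Let $\pi_g$ be the product of $\max(1,\phi_h(1))$ over the gates $h$ on the path
from $r$ to $g$, both included. We measure an instance by
\[
 m=\sum_v|L_v|,\qquad U\ge\max_g\pi_g,\qquad \ell=\lceil\log_2(4mU)\rceil .
\]
For~\eqref{eq:linf}, $m=3\sum_g|g|$, which is the order of the size of the canonical
graph of~\cite{mairal}. A formula with $N$ nodes, depth $d$ and slopes at most
$U_0\ge1$ has $m\le(d+1)N$ and admits $U=U_0^d$. An \emph{operation} is an evaluation
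of a gate or an arithmetic operation on $O(\ell)$-bit integers. The number of linear
pieces of a gate is not restricted.

\subsection{Proximal Methods}
To minimize a smooth loss plus $\Omega$, proximal gradient methods~\cite{beck} solve
at each step
\begin{equation}\label{eq:prox}
 \min_{w\in\mathbb R^p}\ \tfrac12\|u-w\|_2^2+\Omega(w).
\end{equation}
Their duality gaps use the dual norm
$\Omega^*(\kappa)=\max_{\Omega(w)\le1}\kappa^\top w$. Our main result covers both.

\begin{theorem}[Proximal operator and dual norm]\label{thm:main}
Let $\Omega$ be given by a concave formula, and let $u,\kappa\in[-U;U]^p$. The
solution of~\eqref{eq:prox}, and the value $\Omega^*(\kappa)$ when $\Omega$ is a norm,
can be computed exactly and deterministically with $m\ell^{O(1)}$ operations and
$O(\ell^3)$ maximum flows, on graphs with $O(m\ell^3)$ arcs and $O(\ell)$-bit integer
capacities. The total cost is $m\ell^{O(1)}$ in expectation, or
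$m^{1+o(1)}\ell^{O(1)}$ deterministically.
\end{theorem}

The last sentence uses two known results. On a graph with $M$ arcs, no isolated
vertex and integer capacities at most $W$, an integral maximum flow can be found in
expected time $M\log^{O(1)}(M+W)$~\cite{wice}, and deterministically in time
$M^{1+o(1)}\log(2W)$~\cite{brand}. The reduction depends on neither.

We compare this with earlier bounds. For a general formula, the cutting-plane
method of~\cite{lsw} minimizes $F$ minus a linear function with $p^2\ell^{O(1)}$
evaluations of $F$ and $p^3\ell^{O(1)}$ further operations. Axiotis et
al.~\cite{axiotis} reduce sums of submodular functions to maximum flow, but their
number of calls is quadratic in the largest support of a summand, which here may be
$p$. For one layer of gates applied to cardinalities, the standard exact graphs have
$O(\sum_g|g|^2)$ arcs~\cite{kohli,stobbe,veldt}, submodular flow takes
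$m^2\ell^{O(1)}$ time~\cite{kolmogorov}, and sparser graphs give approximate
solutions~\cite{veldt}. These last results do not cover nested gates.

Two qualifications are in order. For~\eqref{eq:linf} itself, Theorem~\ref{thm:main}
only matches, up to logarithms, what follows from~\cite{hochbaum,wice}. The gain is
that this bound now holds for all of~\eqref{eq:omega}. Also, the algorithm is weakly
polynomial, and $\ell$ generally grows linearly with the depth, as does the bit
length of the values of $F$.

\section{A Sparse Residual Flow Formulation}
As in~\cite{mairal}, we change signs so that $u\ge0$. We begin with a known link
between~\eqref{eq:prox} and set functions. A proof is recalled in
Appendix~\ref{app:conv}.

\begin{lemma}[Level sets of the solution~\cite{hochbaum,chambolle,bach}]\label{lem:level}
Let $u\in[0;U]^p$ and let $w^\star$ solve~\eqref{eq:prox}. For $\alpha>0$, every
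minimizer $S$ of $E_\alpha(S)=F(S)-u(S)+\alpha|S|$ satisfies
$\{w^\star>\alpha\}\subseteq S\subseteq\{w^\star\ge\alpha\}$. Each $w_j^\star$ is a
fraction in $[0,U]$ with denominator at most $p$.
\end{lemma}

The task is therefore to minimize functions of the form $F(S)-b(S)$.

\subsection{Graph Model}
The dual variable has one entry per leaf. A vector $\xi\in\mathbb Z^L$ is a
\emph{base} if its \emph{residual}
\[
 R(A)=F_r(A)-\xi(A),\qquad A\subseteq L,
\]
is nonnegative and satisfies $R(L)=0$. The increments of $F_r$ along any ordering of
the leaves form a base, called a greedy base~\cite{edmonds}. It takes $O(m)$
operations to compute. We write $\bar\xi_j=\xi(L(\{j\}))$. For~\eqref{eq:linf}, the
entries of $\xi$ are the flows from groups to variables in~\cite{mairal}.

Consider a directed graph whose vertices are a source $s$, a sink $t$, the elements
of $L$ and some auxiliary vertices. Its \emph{cut function} $C(A)$ is the least
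capacity of an $(s,t)$-cut whose source side meets $L$ exactly in $A$.

\begin{proposition}[Sparse residual graph]\label{prop:graph}
Given a base $\xi$, one can build with $m\ell^{O(1)}$ operations a graph with
$O(m\ell^3)$ arcs such that
\[
 R(A)\le C(A)\le216\,\ell\,R(A)\qquad\text{for all }A\subseteq L .
\]
Its capacities are infinite or $O(\ell)$-bit integers. No arc enters $s$ or leaves $t$.
\end{proposition}

The proof is in Appendix~\ref{app:graph} and has three steps.
\begin{itemize}
\item \textbf{Multipliers.} Each gate receives an integer label, which stands for the
product of the slopes from the root down to that gate. Then $R(A)$ is the minimum,
over all labels, of a sum of nonnegative submodular costs on the edges of the tree.
\item \textbf{Rounding.} A label can take $U+1$ values. However, the cost of the
subtree of $v$, as a function of the label above it, is nonnegative and piecewise
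affine, with at most $|L_v|$ breakpoints \emph{that do not depend on $A$}. A geometric
grid around these breakpoints thus preserves it in relative terms, for all $A$ at once.
\item \textbf{Sparsification.} Each edge cost is now a matrix, which we approximate by
a few quadrant indicators, one per arc. Since the costs are nonnegative and are
added together, this loss is paid once for the whole tree.
\end{itemize}
Several ingredients have precedents. The normalization of the costs is the usual
reparametrization of dynamic programming on trees. Ordered labels are encoded by
chains of vertices as in~\cite{ishikawa,schlesinger}. Geometric compression of
one-dimensional functions appears in~\cite{cpw}, and our covering by quadrants is
modeled on shallow cuttings~\cite{matousek}.

\subsection{Computation of the Proximal Operator}
Algorithm~\ref{alg:prox} has two parts. The function \texttt{split} is the bisection
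of~\cite{hochbaum,chambolle}. The function \texttt{minimize} follows the scheme of
Axiotis et al.~\cite{axiotis}: approximate the residual by a graph, push a flow, and
repeat. What makes it fast here is Proposition~\ref{prop:graph}.

\begin{algorithm}[ht]
\caption{Proximal operator of a concave formula.}\label{alg:prox}
Call \texttt{split}$(\emptyset,[1;p],0,2^{\lceil\log_2U\rceil})$ and return $w$.

\smallskip
\textbf{Function} \texttt{split}$(P,V,\alpha_0,\alpha_1)$
\begin{algorithmic}[1]
\STATE If $V=\emptyset$, return.
\STATE If $\alpha_1-\alpha_0<1/p^2$, set $w_j$, $j\in V$, to the fraction of
denominator at most $p$ in $[\alpha_0,\alpha_1]$, and return.
\STATE Set $\alpha=(\alpha_0+\alpha_1)/2$. After clearing the denominator of $\alpha$,
use \texttt{minimize} to find $S\subseteq V$ minimizing
$F(P\cup S)-F(P)-u(S)+\alpha|S|$.
\STATE Call \texttt{split}$(P,S,\alpha,\alpha_1)$ and
\texttt{split}$(P\cup S,V\setminus S,\alpha_0,\alpha)$.
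\end{algorithmic}

\smallskip
\textbf{Function} \texttt{minimize}$(F,b)$
\begin{algorithmic}[1]
\STATE Multiply the root gate and $b$ by $Q$. Let $\xi$ be a greedy base.
\LOOP
\STATE Build the graph of Proposition~\ref{prop:graph}. Divide its capacities by
$\Gamma$ and round them down. Call the result $\mathcal H$.
\STATE Set $y=\bar\xi-b$. For each index $j$, add a vertex $j$, infinite arcs in both
directions between $j$ and its leaves, an arc $(s,j)$ of capacity $y_j^-$, and an arc
$(j,t)$ of capacity $y_j^+$.
\STATE Compute an integral maxim'um flow, of value $\nu$, and a minimum cut.
\STATE If $\nu\le M$, return the set $S$ of indices on the source side.
\STATE For each leaf $v$, add to $\xi_v$ the net flow $\delta_v$ leaving $v$ along the
arcs of $\mathcal H$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Here $y^\pm=\max(\pm y,0)$. We take $Q=2^{c\ell}$, and let $\Gamma$ and $M$ be the
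distortion and the bound on the number of arcs that Proposition~\ref{prop:graph}
gives for the scaled formula. Since $\Gamma M=O(mc^4\ell^4)$ and $m\le2^\ell$, we can
fix an absolute integer constant $c$ such that $Q>2\Gamma M$.

Informally, the cuts of $\mathcal H$ are below the residual, so the update keeps $\xi$
feasible. They are also within a factor $\Gamma$ of it, up to rounding, so each flow
closes a fraction $1/(2\Gamma)$ of the duality gap. The proof is in
Appendix~\ref{app:conv}.

\subsection{Computation of the Dual Norm}
When $\Omega$ is a norm, we have~\cite{bach}
\begin{equation}\label{eq:dual}
 \Omega^*(\kappa)=\max_{S\ne\emptyset}\ |\kappa|(S)/F(S).
\end{equation}
So $\tau\ge\Omega^*(\kappa)$ holds exactly when
$\min_S\,[\tau F(S)-|\kappa|(S)]=0$. One call to \texttt{minimize} decides this, and
bisection on $\tau$ gives the exact value (Proposition~\ref{prop:dual}).

\section{Applications and Limits}\label{sec:app}
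The statements of this section are proved in Appendix~\ref{app:limits}.

\subsection{Real-Valued Gates}
Deep submodular functions are often built from smooth gates. A \emph{real formula} is
defined as above, with nondecreasing concave gates
$\phi_g:\mathbb R_+\to\mathbb R_+$ that vanish at $0$. We assume that they can be
evaluated to any precision in time polynomial in the number of bits.

\begin{corollary}[High accuracy for real formulas]\label{cor:real}
Consider a real formula with $N$ nodes, depth $d$ and $U_0$-Lipschitz gates, where
$U_0\ge2$ is an integer. Let $\|u\|_\infty\le U_0$ and $0<\varepsilon\le1$. A point
within Euclidean distance $\varepsilon$ of the solution of~\eqref{eq:prox} can be
computed in expected time $N\,(d\log(NU_0/\varepsilon))^{O(1)}$.
\end{corollary}

For instance, let variables be grouped into overlapping genes $g$, and genes into
overlapping pathways $P$. The corollary applies to the price
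\[
 F(S)=\sum_P\Big(\sum_{g\in P}\sqrt{|S\cap g|}\Big)^{1/2}.
\]
Indeed, every gate input is $0$ or at least $1$, so $\sqrt x$ can be replaced by the
$1$-Lipschitz function $\min(x,\sqrt x)$.

\subsection{Size of an Exact Network}
The method of~\cite{mairal} starts from one network that encodes the penalty exactly.
We say that a network \emph{represents} $F$ if its cut function on the variables equals
$F$ up to a constant and a linear term. For real formulas, such a network cannot in
general have polynomial size.

\begin{proposition}[Exact networks can be exponentially large]\label{prop:exp}
For every $n\ge1$, there is a real formula with $3n+1$ nodes, whose gates have at most
two linear pieces and slopes at most $2^n$, such that every network representing it has
at least $2^n-1$ arcs.
\end{proposition}

Corollary~\ref{cor:real} handles this formula in time
$(n\log(2/\varepsilon))^{O(1)}$. The lower bound uses irrational slopes, and we do not
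claim it for integer data.

\subsection{Shared Gates}
A formula may reuse variables freely, but each gate has one parent. In a
\emph{circuit}, a gate may feed several others.

\begin{proposition}[Circuits count triangles]\label{prop:tri}
Given an undirected graph with $e$ edges, one can build in linear time a concave
circuit of constant depth, with $O(e)$ wires and integer data bounded by $e^{O(1)}$,
such that two exact evaluations of its proximal operator give the number of triangles
in the graph.
\end{proposition}

The best bound we know for that problem is $O(e^{2\omega/(\omega+1)})$~\cite{ayz}, which
is $O(e^{4/3})$ even if the matrix multiplication exponent $\omega$ equals $2$. An
algorithm for circuits that is nearly linear in the number of wires would make it
nearly linear too.

\section{Conclusion}
Network flows compute the proximal operator and the dual norm of every norm generated
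by a concave formula, exactly and in time nearly linear in the total size of the
groups. Only an approximate graph model of the current residual is needed. We have not
optimized the logarithmic factors or implemented the method. We leave open whether the
dependence on $U$ can be removed, and whether $m$ can be replaced by the number of nodes
for very deep formulas.

\appendix
\section{Construction of the Residual Graph}\label{app:graph}
Fix a base $\xi$. Since $F_r$ is nondecreasing,
$\xi_v\ge F_r(L)-F_r(L\setminus\{v\})\ge0$. Since $\phi_g(x)\le\phi_g(1)x$, we have
$\xi(L)=F_r(L)\le mU$. We write $\phi_g'(x)=\phi_g(x+1)-\phi_g(x)$.

A gate is \emph{amplifying} if $\phi_g(1)\ge2$. A path from the root contains at most
$\log_2U\le\ell$ such gates. Any other gate has slopes in $\{0,1\}$ and is called a
\emph{truncation}. On $[0;G_g(L)]$ it equals $\min(x,\beta_g)$, where
$\beta_g=F_g(L)$. Whenever the only child of a truncation is another truncation, we
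merge the two. This preserves $F_r$ and does not increase $m$ or $U$.

A function of two ordered variables is \emph{submodular} if its values at the
coordinatewise minimum and maximum of two points sum to at most its values at those
points.

\subsection{Multipliers}
The label set of a gate is $\Lambda_g=[0;\pi_g]$, and that of a leaf is
$\Lambda_v=\{0,1\}$. We give the root a fictitious parent with $\pi_{\pa(r)}=1$. For
real $T\ge0$, put
\[
 H_v(T)=\min_{A\subseteq L_v}\,[TF_v(A)-\xi(A)],\qquad
 R_v(T,A)=TF_v(A)-\xi(A\cap L_v)-H_v(T).
\]
Thus $\min_AR_v(T,A)=0$. As $\xi$ is a base, $H_r(1)=0$ and $R_r(1,A)=R(A)$. Let
$\bar H_v=\sum_{h\in\ch(v)}H_h$, which is zero for a leaf. For
$T\in\Lambda_{\pa(v)}$ and $T'\in\Lambda_v$, define
\[
 \theta_v(T,T')=K_v(T,T')+\bar H_v(T')-H_v(T),
\]
where
\[
 K_g(T,T')=\max_{x\in[0;G_g(L)]}[T\phi_g(x)-T'x]\ \text{ for a gate},\qquad
 K_v(T,T')=(T-\xi_v)(1-T')\ \text{ for a leaf}.
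\]
For a truncation, $\Lambda_g=\Lambda_{\pa(g)}$ and $K_g(T,T')=\beta_g(T-T')^+$.

\begin{lemma}[Decomposition of the residual]\label{lem:dec}
For a leaf, $R_v(T,A)=\theta_v(T,\ind{v\notin A})$. For a gate,
\begin{equation}\label{eq:rec}
 R_g(T,A)=\min_{T'\in\Lambda_g}\Big[\theta_g(T,T')+\sum_{h\in\ch(g)}R_h(T',A)\Big],
\end{equation}
and for a truncation the minimum is attained in $\{0,T\}$. Each $\theta_v$ is
submodular, takes values in $[0;2mU]$, and satisfies $\min_{T'}\theta_v(T,T')=0$.
\end{lemma}

\begin{proof}
For a leaf, $H_v(T)=\min(0,T-\xi_v)$ and all the claims are immediate. For a gate and
$x\in[0;G_g(L)]$, the definition of $K_g$ and concavity give
\begin{equation}\label{eq:conj}
 K_g(T,T')+T'x\ge T\phi_g(x),\qquad\text{with equality at }T'=T\phi_g'(x)\in\Lambda_g .
\end{equation}
Take $x=G_g(A)$ and subtract $\xi(A\cap L_g)+H_g(T)$. This gives~\eqref{eq:rec} and the
claim on truncations. The children have disjoint sets of leaves, so minimizing
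\eqref{eq:rec} over $A$ gives $\min_{T'}\theta_g(T,T')=0$. The upper bound follows from
$K_g\le TF_g(L)\le mU$, $\bar H_g\le0$ and $H_g\ge-mU$.

For submodularity, it suffices to consider $K_g$. Let $T_1\le T_2$ and $T_1'\le T_2'$.
Let $x_i$ attain $K_g(T_i,T_i')$, and let $x_-\le x_+$ be these two points in order.
Since $\phi_g$ is nondecreasing, the rearrangement inequality gives
\begin{align*}
 K_g(T_1,T_1')+K_g(T_2,T_2')
 &\le[T_1\phi_g(x_-)-T_2'x_-]+[T_2\phi_g(x_+)-T_1'x_+]\\
 &\le K_g(T_1,T_2')+K_g(T_2,T_1').\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Breakpoints]\label{lem:break}
Each $H_v$ is concave and piecewise affine on $\mathbb R_+$, with at most $|L_v|$
breakpoints. All these functions can be computed with $m\ell^{O(1)}$ operations. For a
truncation $g$, all but at most two breakpoints of $H_g$ are breakpoints of some $H_h$
with $h\in\ch(g)$.
\end{lemma}

\begin{proof}
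The case of a leaf is clear. For a gate, induction shows that
$\bar H_g(T')=\min_{A\subseteq L_g}[T'G_g(A)-\xi(A)]$ has at most $|L_g|+1$ pieces.
Each has the form $T'x_i-\xi(A_i)$ with $x_i=G_g(A_i)$. We claim that
\[
 H_g(T)=\min_i\,[T\phi_g(x_i)-\xi(A_i)].
\]
The left side is clearly at most the right side. Conversely, take $A\subseteq L_g$, and
put $x=G_g(A)$ and $T'=T\phi_g'(x)$. If piece $i$ is active at $T'$, then
\[
 T\phi_g(x_i)-\xi(A_i)\le T\phi_g(x)+T'(x_i-x)-\xi(A_i)\le T\phi_g(x)-\xi(A).
\]
This proves the claim. So $H_g$ is obtained by merging the breakpoints of the children
and taking the lower envelope of at most $|L_g|+1$ lines. Only the coefficients of the
lines are stored.

For a truncation, $H_g(T)=\min\{\bar H_g(T),\,\beta_gT-\xi(L_g)\}$. The set on which a
line lies below a concave function is an interval, so at most two breakpoints are new.
\end{proof}

\subsection{Rounding the Multipliers}
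Let $Z_v$ consist of $0$, $\pi_{\pa(v)}$, and the floors and ceilings of the breakpoints
of $H_v$ between them. If $v$ is a truncation, we also include $Z_h$ for every child $h$.

We have $|Z_v|\le12|L_v|$. Indeed, if $v$ is not a truncation, then $|Z_v|\le4|L_v|$.
Otherwise, descend from $v$ through truncations, and stop at the first nodes that are
not truncations. There are $q\le|L_v|$ such nodes, and they contribute at most $4|L_v|$
points. Because of the merging, we pass at most $2q$ truncations. By
Lemma~\ref{lem:break}, each adds at most four points.

Let $c_0=0$ and $c_{i+1}=\lfloor(1+1/\ell)c_i\rfloor+1$. We define a partition $\cP_v$ of
$\Lambda_{\pa(v)}$ into intervals, called \emph{cells}. Two labels $T_1,T_2$ are in the
same cell if, for every $z\in Z_v$, the numbers $T_1-z$ and $T_2-z$ have the same sign,
and their absolute values lie in the same interval $[c_i,c_{i+1})$. We then split each
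cell with exactly two elements into singletons. Each $z$ creates $O(\ell^2)$ cell
boundaries, so $|\cP_v|=O(|L_v|\ell^2)$. Enlarging $Z_v$ refines $\cP_v$.

For $T$ in a cell $[a;b]$ of $\cP_v$, we write $\hat T=\lfloor(a+b)/2\rfloor$. We use
two properties.
\begin{itemize}
\item[(P1)] Let $f\ge0$ on $\Lambda_{\pa(v)}$ be affine between consecutive points of
$Z_v$. Then $f(T_1)\le(1+1/\ell)f(T_2)$ whenever $T_1,T_2$ are in the same cell.
Indeed, between consecutive points $z<z'$, the function $f$ is a nonnegative combination
of $T-z$ and $z'-T$, and both satisfy this inequality.
\item[(P2)] If $f\ge0$ is affine on a cell, then $f(T)\le3f(\hat T)$ on that cell.
Indeed, in a cell with at least three elements, $\hat T$ is a convex combination of the
endpoints with both weights at least $1/3$.
\end{itemize}
In particular, (P1) applies to $R_v(\cdot,A)$ for every $A$.

For a gate, let $\cQ_g$ be the common refinement of the partitions $\cP_h$,
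$h\in\ch(g)$. It has $O(|L_g|\ell^2)$ cells. If $g$ is a truncation, $\cP_g$ refines
$\cQ_g$. For a leaf, let $\cQ_v=\{\{0\},\{1\}\}$. For $J\in\cQ_v$, put
$\theta_v(T,J)=\min_{T'\in J}\theta_v(T,T')$.

On a cell $J\in\cQ_g$, the function $\bar H_g$ agrees with one of its pieces, of slope
$x_J\in[0;G_g(L)]$. Since $K_g(T,\cdot)$ is convex, \eqref{eq:conj} gives a third
property.
\begin{itemize}
\item[(P3)] The minimum $\theta_g(T,J)$ is attained at the point of $J$ nearest to
$T\phi_g'(x_J)$.
\end{itemize}

We now round the recursion of Lemma~\ref{lem:dec}. For a leaf, let
$\tilde R_v(T,A)=R_v(\hat T,A)$. For a gate, let
\begin{equation}\label{eq:rounded}
 \tilde R_g(T,A)=\min_{T'\in\Lambda_g}
 \Big[\theta_g(\hat T,T')+\sum_{h\in\ch(g)}\tilde R_h(T',A)\Big].
\end{equation}
Each $\tilde R_v(\cdot,A)$ is constant on the cells of $\cP_v$.

\begin{lemma}[Rounding loses a constant factor]\label{lem:round}
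For all $A\subseteq L$, we have $R(A)/9\le\tilde R_r(1,A)\le6R(A)$.
\end{lemma}

\begin{proof}
We omit $A$ from the notation. Let $a(v)$ be the largest number of amplifying gates on a
downward path from $v$, including $v$. Put $\rho_v=(1+1/\ell)^{a(v)}\le3$. We prove by
induction that
\[
 \frac{R_v(T)}{3\rho_v}\le\tilde R_v(T)\le2\rho_vR_v(T)
 \qquad\text{for all }T\in\Lambda_{\pa(v)} .
\]
For a leaf, this follows from (P1).

Let $g$ be amplifying, and put $\rho=\rho_g/(1+1/\ell)\ge1$. Every child has
$\rho_h\le\rho$. Compare~\eqref{eq:rounded} with~\eqref{eq:rec} at $\hat T$. Since
$\theta_g\ge0$, the induction hypothesis gives
$R_g(\hat T)/(3\rho)\le\tilde R_g(T)\le2\rho R_g(\hat T)$. Then (P1) gives the claim.

Let $g$ be a truncation. For the upper bound, let $T'\in\{0,T\}$ attain~\eqref{eq:rec}.
Put $T''=0$ if $T'=0$, and $T''=\hat T$ otherwise. Property (P1) applies to both
$T\mapsto\theta_g(T,0)$ and $T\mapsto\theta_g(T,T)$, because $Z_g$ contains the sets
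$Z_h$. Hence $\theta_g(\hat T,T'')\le2\theta_g(T,T')$. Since $\cP_g$ refines $\cQ_g$, we
also have $\tilde R_h(T'')=\tilde R_h(T')\le2\rho_gR_h(T')$ for each child. Using $T''$
in~\eqref{eq:rounded} proves the upper bound.

For the lower bound, let $J\in\cQ_g$ contain a minimizer $T''$ of~\eqref{eq:rounded}, and
let $I\in\cP_g$ contain $T$. Either $I\subseteq J$, or the two are disjoint. As the first
argument ranges over $I$, the point given by (P3) is therefore either that argument
itself, or a fixed endpoint of $J$ lying weakly on one side of $I$. In both cases, the
formula $K_g(T,T')=\beta_g(T-T')^+$ shows that $\theta_g(\cdot,J)$ is affine on $I$. By
(P2), some $T'\in J$ satisfies $\theta_g(T,T')\le3\theta_g(\hat T,T'')$. Moreover,
$R_h(T')\le3\rho_g\tilde R_h(T')=3\rho_g\tilde R_h(T'')$ for each child. Using $T'$
in~\eqref{eq:rec} gives $R_g(T)\le3\rho_g\tilde R_g(T)$.
\end{proof}

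\subsection{Sparse Approximation of a Submodular Matrix}
A \emph{quadrant} is a set of the form $\{(i,k):i\ge i_0,\,k\le k_0\}$ or
$\{(i,k):i\le i_0,\,k\ge k_0\}$.

\begin{lemma}[Covering by quadrants]\label{lem:monge}
Let $\Theta$ be a submodular $a\times b$ matrix with entries in $[0;2^\ell-1]$ and a zero
in every row. There is a matrix $\tilde\Theta$ with
$\Theta\le\tilde\Theta\le4\ell\,\Theta$ that is the sum of a nonnegative integer function
of the column and of $O(\ell b)$ indicators of quadrants, with weights in $[1;2^\ell]$.
It can be found with $O(\ell(a+b))$ operations and evaluations of entries.
\end{lemma}

\begin{proof}
Let $\psi(k)$ be the minimum of column $k$, attained in row $\iota(k)$. The column minima
of a submodular matrix can be found with $O(a+b)$ operations and
evaluations~\cite{smawk}. The matrix $\Theta'=\Theta-\psi$ is submodular and nonnegative,
with a zero in each row and each column. Define
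\[
 D(i,k)=\min\{\Theta'(i',k'):i'\ge i,\ k'\le k\}.
\]
It is nondecreasing in $i$ and nonincreasing in $k$. It is also submodular, because the
constraints are preserved by coordinatewise minima and maxima.

Clearly $D(i,k)=0$ for $i\le\iota(k)$. We claim that $D(i,k)=\Theta'(i,k)$ for
$i\ge\iota(k)$. By submodularity and nonnegativity, taking the coordinatewise maximum
$\vee$ or minimum $\wedge$ of a point with a zero of $\Theta'$ does not increase
$\Theta'$. Let $(i,k^*)$ be a zero. If $k^*\le k$, then
$(i,k)=(i,k^*)\vee(\iota(k),k)$ is a zero and the claim holds. If $k^*>k$, then for all
$i'\ge i$ and $k'\le k$,
\[
 (i,k)=\big((i',k')\vee(\iota(k),k)\big)\wedge(i,k^*),
\]
so $\Theta'(i,k)\le\Theta'(i',k')$. This proves the claim, and an entry of $D$ thus costs
one evaluation. Reversing both orders gives a second matrix $D'$, with $\Theta'=D+D'$. By
symmetry, it suffices to approximate $D$.

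Fix $\sigma\in\{1,2,4,\dots,2^{\ell-1}\}$ and let $k_0=0$. For $e=1,2,\dots$, let $i_e$ be
the first row with $D(i_e,k_{e-1}+1)\ge\sigma$, and let $k_e$ be the last column with
$D(i_e,k_e)\ge\sigma/2$. Stop when $k_{e-1}=b$ or no such row exists. Both sequences are
strictly increasing, so one scan with $O(a+b)$ evaluations finds them. Let
$X_e=\{i\ge i_e,\,k\le k_e\}$.

If $D(i,k)\ge\sigma$, the process cannot stop before reaching column $k$, so
$k_{e-1}<k\le k_e$ for some $e$. Then $D(i,k_{e-1}+1)\ge\sigma$, and hence
$(i,k)\in X_e$.

Conversely, the quadrants containing a point $(i,k)$ have consecutive indices
$e_1,\dots,e_2$. We have $D(i_{e_1},k)\ge\sigma/2$. For $e_1\le e<e_2$, submodularity gives
\[
 D(i_{e+1},k)-D(i_e,k)\ge D(i_{e+1},k_e+1)-D(i_e,k_e+1)\ge\sigma/2 .
\]
Summing shows that $(i,k)$ lies in at most $2D(i,k)/\sigma$ quadrants.

Give each $X_e$ the weight $2\sigma$, and sum over all $\sigma$. The result is at most
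$4\ell D$. It is at least $D$, by the scale with $\sigma\le D(i,k)<2\sigma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:graph}}
For $v\ne r$, let $\Theta_v$ be the matrix with rows $I\in\cP_v$, columns $J\in\cQ_v$ and
entries $\theta_v(\hat T,J)$, where $T\in I$. For the root, keep only the row $T=1$.
Selecting rows and minimizing over ordered blocks of columns preserve submodularity. By
Lemma~\ref{lem:dec}, $\Theta_v$ thus satisfies the hypotheses of Lemma~\ref{lem:monge}. An
entry costs $\ell^{O(1)}$ operations: we use (P3), and compute $K_v$ by binary search,
since $x\mapsto T\phi_v(x)-T'x$ is concave.

The sum in~\eqref{eq:rounded} is constant on the cells of $\cQ_g$. Unrolling the recursion
therefore gives
\begin{equation}\label{eq:energy}
 \tilde R_r(1,A)=\min\sum_v\Theta_v(I_v,J_v).
\end{equation}
The minimum is over cells $J_g\in\cQ_g$ for the gates. For a leaf,
$J_v=\{\ind{v\notin A}\}$. For $v\neq r$, the row $I_v$ is the cell of $\cP_v$ containing
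$J_{\pa(v)}$. Replace each $\Theta_v$ by $9\tilde\Theta_v$. By Lemmas~\ref{lem:round}
and~\ref{lem:monge}, the new minimum lies between $R(A)$ and $216\,\ell\,R(A)$.

It remains to express this minimum as a cut function. For each node $v$ and each nonzero
left endpoint $T$ of a cell of $\cQ_v$, create a vertex $z_{v,T}$. For a leaf, $z_{v,1}$ is
$v$ itself. Join each of these vertices to the next one of the same node by an infinite
arc. Also put $z_{v,0}=t$ and $z_{v,1+\max\Lambda_v}=s$. Finite cuts then correspond to
choices of cells, with $z_{v,T}$ on the source side exactly when $J_v$ lies below $T$. In
particular, a leaf is on the source side exactly when it belongs to $A$.

An arc $(z_{v,T},z_{v',T'})$ is cut exactly when $J_v$ lies below $T$ and $J_{v'}$ lies at
or above $T'$. So each quadrant indicator is one arc between the vertices of a node and of
its parent. The cost of a column $J$ is the arc $(z_{v,1+\max J},z_{v,\min J})$. None of
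these arcs enters $s$ or leaves $t$. Node $v$ contributes $O(|L_v|\ell^3)$ arcs and
$|L_v|\ell^{O(1)}$ operations. Summing over $v$ completes the proof.\qed

\section{Convergence Analysis}\label{app:conv}
\subsection{Computation of the Proximal Operator}
\begin{proposition}[Convergence and correctness of \texttt{minimize}]\label{prop:min}
For $b\in[-U;U]^p$, the function \texttt{minimize} returns a minimizer of $F(S)-b(S)$
after $O(\ell^2)$ iterations.
\end{proposition}

\begin{proof}
In this proof $F$ and $b$ are the scaled data, so the values of $F-b$ are multiples of
$Q$. The cut function $C'$ of $\mathcal H$ satisfies $R/\Gamma-M\le C'\le R$.

\emph{Feasibility.} Let $\nu_0\ge0$ be the flow leaving $s$ along the arcs of
$\mathcal H$. Flow is conserved at the auxiliary vertices, so
$\nu_0+\delta(A)\le C'(A)\le R(A)$ for all $A$. Taking $A=\emptyset$ gives $\nu_0=0$. Then
$\delta(L)$ is the flow entering $t$ along the arcs of $\mathcal H$, so
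$0\le\delta(L)\le R(L)=0$. Hence $\xi+\delta$ is a base.

\emph{The gap.} Define
\[
 \Delta(S)=R(L(S))+y^+(S)+y^-([1;p]\setminus S)=F(S)-b(S)+y^-([1;p]),
\]
and let $\gamma=\min_S\Delta(S)\ge0$. The value $\nu$ is the minimum of the middle
expression with $C'$ in place of $R$. The set $S$ given by a minimum cut therefore
satisfies
\begin{equation}\label{eq:gap}
 \nu\le\gamma\le\Delta(S)\le\Gamma(\nu+M).
\end{equation}
If $\nu\le M$, then $0\le\Delta(S)-\gamma\le2\Gamma M<Q$. This difference is a multiple of
$Q$, so it is zero and $S$ is optimal.

\emph{Progress.} If $\nu>M$, then~\eqref{eq:gap} gives $\nu\ge\gamma/(2\Gamma)$. The update
adds to $y_j$ the flow on $(s,j)$ and subtracts the flow on $(j,t)$. It thus moves each
$y_j$ toward zero without crossing it. Since $\nu_0=0$, the quantity $y^-([1;p])$ decreases
by $\nu$, and so does $\gamma$. Initially $\gamma\le\Delta(\emptyset)\le pQU$, and the loop
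continues only while $\gamma\ge\nu\ge1$. There are therefore
$O(\Gamma\log(pQU))=O(\ell^2)$ iterations.
\end{proof}

Since $\nu\le pQU$, the infinite capacities can be replaced by $pQU+1$.

\begin{proof}[Proof of Lemma~\ref{lem:level}]
As $u\ge0$, we may restrict~\eqref{eq:prox} to $w\ge0$. The objective is then
$\frac12\|u\|_2^2+\int_0^\infty E_\alpha(\{w>\alpha\})\,d\alpha$. Let $S$ and $S'$ minimize
$E_\alpha$ and $E_{\alpha'}$, with $\alpha<\alpha'$. By submodularity,
\[
 E_\alpha(S\cup S')+E_{\alpha'}(S\cap S')
 \le E_\alpha(S)+E_{\alpha'}(S')-(\alpha'-\alpha)|S'\setminus S|,
\]
so $S'\subseteq S$. Let $w_j$ be the supremum of the $\alpha>0$ such that some minimizer of
$E_\alpha$ contains $j$, or $0$ if there is none. Then $w_j\le U$, and $w$ satisfies the
stated inclusions. Hence $\{w>\alpha\}$ minimizes $E_\alpha$ for all but finitely many
$\alpha$, and $w=w^\star$.

For $\alpha=w_j>0$, continuity shows that $\{w>\alpha\}$ and $\{w\ge\alpha\}$ both minimize
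$E_\alpha$. Equating their values shows that $\alpha\,|\{w=\alpha\}|$ is an integer.
\end{proof}

\begin{proposition}[Correctness and complexity of Algorithm~\ref{alg:prox}]\label{prop:prox}
Algorithm~\ref{alg:prox} solves~\eqref{eq:prox} within the bounds of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
In each call to \texttt{split}, we have $w^\star\ge\alpha_1$ on $P$,
$\alpha_0\le w^\star\le\alpha_1$ on $V$, and $w^\star\le\alpha_0$ elsewhere. This holds
initially. Given this invariant, Lemma~\ref{lem:level} places every minimizer of $E_\alpha$
between $P$ and $P\cup V$. So $P\cup S$ is a global minimizer, and the same lemma gives the
invariant for the two recursive calls. An interval shorter than $1/p^2$ contains at most one
fraction of denominator at most $p$, and continued fractions find it. The output is
therefore exact, and the recursion has $O(\ell)$ levels.

The function $S\mapsto F(P\cup S)-F(P)$ on subsets of $V$ is given by a concave formula. We
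keep the leaves in $L(V)$ and their ancestors, and use the gates
$x\mapsto\phi_g(o_g+x)-\phi_g(o_g)$, where $o_g=G_g(L(P))$. No slope increases. One
evaluation of this formula at $S$ gives the offsets of the recursive calls. The denominator
of $\alpha$ is at most $2p^2$, so clearing it changes $\ell$ by a constant factor.

The size $m$ of a formula is the sum, over its leaves, of one plus their depth. The sets $V$
at one level are disjoint, so the sizes of their formulas sum to at most $m$. We run the
calls of one level side by side, and merge their graphs at $s$ and $t$. By
Propositions~\ref{prop:graph} and~\ref{prop:min}, a level costs $m\ell^{O(1)}$ operations
and $O(\ell^2)$ maximum flows on $O(m\ell^3)$ arcs.
\end{proof}

\subsection{Computation of the Dual Norm}
\begin{proposition}[Exact dual norm]\label{prop:dual}
If $\Omega$ is a norm, $\Omega^*(\kappa)$ can be computed within the bounds of
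Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
Let $\tau^\star$ be the right side of~\eqref{eq:dual}. For every $w$,
\[
 \kappa^\top w\le\int_0^\infty|\kappa|(\{|w|>\alpha\})\,d\alpha\le\tau^\star\Omega(w),
\]
with equality for a signed indicator of an optimal set. This proves~\eqref{eq:dual}. The
number $\tau^\star$ lies in $[0,pU]$ and has denominator at most $mU$. After $O(\ell)$
bisection steps, it is known to lie in an interval shorter than $(mU)^{-2}$, which determines
it. With denominators cleared, each step calls \texttt{minimize} on data of magnitude
$(mU)^{O(1)}$.
\end{proof}

Propositions~\ref{prop:prox} and~\ref{prop:dual} prove Theorem~\ref{thm:main}.

\section{Proofs for Section~\ref{sec:app}}\label{app:limits}
\begin{proof}[Proof of Corollary~\ref{cor:real}]
Insert identity gates so that all leaves have depth $d$. This multiplies $N$ by at most
$d+1$. All gate inputs are then at most $W=NU_0^d$. Put
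\[
 n=\lceil16U_0W/\varepsilon^2\rceil,\qquad q=2Wn,\qquad B=n(1+2q^2).
\]
For a gate $\phi$ and $i\in[1;q]$, let $a_i$ be $2i(2q-i)$ plus an integer within $1$ of
$B\phi(i/n)$, computed on demand by a fixed rule. Let $a_0=0$. The quadratic term has first
differences at least $2$ and second differences $-4$. It therefore absorbs the rounding
errors, and $(a_i)$ is nondecreasing and concave.

Let $\tilde\phi$ interpolate the points $(i/n,a_i/B)$ linearly, and be constant beyond $2W$.
Then $|\tilde\phi-\phi|\le2U_0/n$ on $[0,2W]$. By induction, the new gate inputs stay in
$[0,2W]$, and the error at a node of height $h$ whose subtree has $N'$ nodes is at most
$2N'U_0^h/n$. Hence $|\tilde\Omega(w)-\Omega(w)|\le(2W/n)\|w\|_\infty$. Both proximal points
have entries at most $U_0$ in absolute value. By strong convexity, their squared distance is
at most $4U_0W/n\le\varepsilon^2/4$.

At height $h$, now use the gate $x\mapsto B^h\tilde\phi(x/B^{h-1})$, which maps integers to
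integers. The resulting formula defines $B^d\tilde\Omega$. Apply Theorem~\ref{thm:main} to it
and to $B^du$ rounded to integers, and divide the output by $B^d$. The proximal operator is
nonexpansive, so rounding $u$ adds an error of at most $\sqrt p/B\le\varepsilon/2$. Finally,
$\ell=O(d\log B)=O(d^2\log(NU_0/\varepsilon))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Index the variables by $[0;n]$, and let $q_i$ be the $i$th prime. Define
\[
 \phi_i(x)=\min(x,2^i)+q_i^{-1/2}(x-2^i)^+,\qquad
 x_0=\ind{0\in S},\qquad x_i=\phi_i\big(x_{i-1}+2^i\,\ind{i\in S}\big),
\]
and $F(S)=x_n$. By induction, $x_{i-1}<2^i$. So $x_i=x_{i-1}$ if $i\notin S$, and
$x_i=2^i+q_i^{-1/2}x_{i-1}$ otherwise. For $S\subseteq[1;n]$, it follows that
\[
 F(S\cup\{0\})-F(S)=\prod_{i\in S}q_i^{-1/2}.
\]
These $2^n$ numbers are linearly independent over $\mathbb Q$, as are the square roots of
distinct squarefree integers. If a network represents $F$, they all lie in the rational span
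of its finite capacities and of the linear coefficient of variable $0$. So the network has at
least $2^n-1$ arcs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tri}]
Discard isolated vertices, and let $X$ be the $n\times n$ adjacency matrix. Use two variables
$i$ and $i'$ per vertex. Three layers of identity gates, with $O(e)$ wires, compute all the
sums $a_i(S)=\sum_{j\in S\cap[1;n]}(X^3)_{ij}\le n^3$. Put
\[
 F(S)=\sum_{i=1}^n\min\big(n^3,\ a_i(S)+n^3\,\ind{i'\in S}\big)\le n^4 .
\]
Fix an ordering of the variables, and let $x$ be the vector of increments of $F$ along it.
Choose $u$ decreasing in this ordering, with all gaps and the last entry equal to $n^4+1$.
Then $u-x$ is positive and strictly decreasing in the same ordering. Near this point, $\Omega$
is linear with gradient $x$, so $u-x$ solves~\eqref{eq:prox}. The proximal operator thus
reveals
\[
 x_{i'}=n^3-\sum_{j\in[1;n]\text{ before }i'}(X^3)_{ij}.
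\]
The values for the orderings $1',1,2',2,\dots$ and $1,1',2,2',\dots$ differ by $(X^3)_{ii}$.
The sum of these differences is six times the number of triangles.
\end{proof}

\end{document}
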